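# The projective Newton method needs superpolynomially many steps on random polynomial systems of fixed degree at least seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** A starting point that fails a semilocal convergence test is often improved by a few Newton steps. We show that, on typical large polynomial systems, superpolynomially many steps are needed. Consider $N$ real or complex Kostlan equations of fixed degree $d\ge7$. Apply the projective Newton method, possibly with a fixed damping factor, from a point chosen independently of the system. If $0<\gamma<(d-6)/(2d-2)$ and $N$ is large, then with high probability none of the first $\exp(N^\gamma)$ iterates approaches a zero or satisfies the classic or generalized conditions of Kantorovich. The reason is an equidistribution theorem: from a uniform start, each of these iterates is, up to a tiny displacement, almost uniform and almost independent of the system.

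*Keywords:* Newton's method; Newton–Kantorovich theorem; Domain of starting points; Random polynomial systems; Average-case complexity

## 1. Introduction

Let $\Phi$ be a smooth operator between Banach spaces. The standard iteration for the equation $\Phi(x)=0$ is Newton's method,

$$x_{n+1}=x_n-[\Phi'(x_n)]^{-1}\Phi(x_n),\qquad n\ge0. \tag{1}$$

The Newton–Kantorovich theorem [8] guarantees its convergence under three conditions:

(C₁) $\|[\Phi'(x_0)]^{-1}\|\le\beta$ and $\|[\Phi'(x_0)]^{-1}\Phi(x_0)\|\le\eta$,

(C₂) $\|\Phi''(x)\|\le\ell$ for $\|x-x_0\|\le2\eta$,

(C₃) $\ell\beta\eta\le\frac12$.

Ezquerro, González and Hernández-Verón [6] replace (C₂) by bounds on the first $k-1$ derivatives at $x_0$ and a bound on the $k$-th derivative. This suits polynomial operators particularly well. One starting point in their application fails even these conditions, so they take two Newton steps and test again, this time successfully. Such a remedy eventually works whenever (1) converges to a nonsingular solution. The useful domain of starting points therefore depends on a quantity that semilocal theorems do not estimate: the number of steps before the test succeeds.

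We bound this number from below in the setting of Smale's 17th problem [17]. Let $\mathbb K=\mathbb R$ or $\mathbb C$. Let $F=(F_1,\dots,F_N)$ consist of independent Kostlan forms of degree $d$ on $\mathbb K^{N+1}$, that is, centered Gaussian forms with covariance $\langle x,y\rangle^d$. On the projective space $\mathbb P$ of $\mathbb K^{N+1}$ we consider

$$x_{n+1}=\mathcal N_F(x_n),\qquad \mathcal N_F(x)=x-\omega\,[DF(x)|_{x^\perp}]^{-1}F(x), \tag{2}$$

where $\omega\in(0,1]$ is fixed. For $\omega=1$ this is the projective Newton method of Shub [15]: one step of (1) for the restriction of $F$ to $x+x^\perp$. Over $\mathbb R$ it is also one step of (1) for the system $F(x)=0$, $\|x\|^2=1$, followed by normalization.

Fix

$$d\ge7,\qquad 0<\gamma<\frac{d-6}{2d-2},\qquad\text{and put}\quad T=\exp(N^\gamma). \tag{3}$$

We prove that, for large $N$ and uniform $x_0$, each $x_n$ with $n\le T$ is essentially no better than a random guess (Theorem 9). Consequently, from any starting point independent of $F$, with probability at least $1-T^{-2}$, the first $T$ iterates stay away from all the zeros (Theorem 10). With the same probability they all fail the conditions of [8] and [6] (Theorem 12). The upper limit for $\gamma$ is $1/12$ when $d=7$ and tends to $1/2$ as $d$ grows.

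This contrasts with what is known in one variable. There Newton's method is not generally convergent [10], but it finds all roots from a small explicit set of points [7], and typically does so efficiently [14]. It also contrasts with continuation. Over $\mathbb C$, continuation methods find an approximate zero of the same random system with polynomially many projective Newton steps on average [1,4,9]. Thus, for fixed $d\ge7$, there is a superpolynomial gap between Newton's method with and without continuation. Over $\mathbb R$, zeros also exist with high probability [19], and efficient algorithms are known for slightly underdetermined systems [11].

We know of no earlier superpolynomial lower bound for Newton's method on these systems. The hardness theorem of Montanari and Subag [12] concerns algorithms whose output is Lipschitz in the coefficients, and Newton's iterates are not. Gaussian conditioning [3,5] follows an iteration by revealing the data step by step, but here there are only $O(N^{d+1})$ coefficients to reveal. Our proof follows only a sublinear number of steps. It shows that the distribution reached by then is so nearly invariant that it barely changes during $T$ further steps.

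Several ingredients have classical sources:

- Subtracting a constant from a transition density is Doeblin's device.
- Estimating an $L^2$ norm through collisions of two orbits is an idea of Peres and Solomyak [13] and Tsujii [21].
- Lemma 3 is a variant of the Gaussian moment inequalities of Taqqu [20] and Soulier [18].
- Conditioning a Gaussian matrix on its kernel is basic in [16,1].

Section 2 collects the Gaussian estimates. Section 3 proves the equidistribution theorem. Section 4 draws the consequence for the domain of starting points, and Section 5 applies it to the conditions of Kantorovich.

Throughout, $b=\frac12$ if $\mathbb K=\mathbb R$ and $b=1$ if $\mathbb K=\mathbb C$. Points of $\mathbb P$ are represented by unit vectors, $\operatorname{dist}(x,y)=(1-|\langle x,y\rangle|^2)^{1/2}$, and integrals over $\mathbb P$ refer to the uniform probability. We write $P_V$ for the orthogonal projection onto $V$. Positive constants $c,C$ may depend on the fixed parameters but not on $N$, which is always assumed large.

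## 2. Preliminary information

Let $\mathcal H$ be the space of forms of degree $d$ with the Weyl norm, for which the monomials $\binom d\alpha^{1/2}x^\alpha$ are orthonormal. A Kostlan form is a standard Gaussian vector of $\mathcal H$, circular in the complex case. We use the following standard facts (see [2]):

- The norm is invariant under isometries of $\mathbb K^{N+1}$, and $g\mapsto g\circ P_V$ is an orthogonal projection of $\mathcal H$.
- The norm of a product of linear forms is at most the product of their norms.
- $\|D^jH(x)\|\le d^j\|H\|$ for every system $H$ and unit vector $x$.

**Lemma 1.** *Let $x$ be uniform on the unit sphere of $\mathbb K^n$, and let $\dim V=j$ with $1\le j<n$. Then the direction of $P_Vx$ is uniform in $V$ and independent of $\|P_Vx\|$, and*

$$\Pr\left(1-\|P_Vx\|^2\le t\right)\le4n^jt^{\,b(n-j)},\qquad t>0.$$

**Proof.** The first claim follows from invariance. The variable $1-\|P_Vx\|^2$ has the beta distribution with parameters $A=b(n-j)\ge\frac12$ and $B=bj\ge\frac12$. For $t\le1$, the probability is

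$$\frac{\Gamma(A+B)}{\Gamma(A)\Gamma(B)}\,t^A\int_0^1\tau^{A-1}(1-t\tau)^{B-1}d\tau .$$

The integral is at most $\pi$. Moreover, $\Gamma(A+B)/\Gamma(A)\le n^j$ and $\Gamma(B)>0.88$. ■

Next, we write Newton's map as a kernel. For a form or a system $H$, put

$$J_x(H)=DH(x)-(d-\omega)H(x)x^*,\qquad \Lambda_x=\omega P_x+\sqrt d\,P_{x^\perp},\qquad A_x(H)=J_x(H)\Lambda_x^{-1}.$$

By Euler's identity, $J_x(H)(tx+w)=\omega tH(x)+DH(x)w$ for $w\perp x$. Hence

$$\mathcal N_F(x)=\ker J_x(F)=\Lambda_x^{-1}\ker A_x(F).$$

For fixed $x$, the matrix $A_x(F)$ is a standard Gaussian $N\times(N+1)$ matrix, so its kernel is uniform. Thus $\mathcal N_F(x)$ has the density

$$p(x,y)=\frac{(\det\Lambda_x)^{2b}}{\|\Lambda_xy\|^{2b(N+1)}}=a\left(1-\Big(1-\frac{\omega^2}d\Big)|\langle x,y\rangle|^2\right)^{-b(N+1)},\qquad a=\Big(\frac{\omega^2}d\Big)^b. \tag{4}$$

In particular, $p$ is symmetric and $p\ge a$, where $a$ does not depend on $N$.

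Let $\mathcal G$ be the law of a standard Gaussian $N\times(N+1)$ matrix $A$, and let $\mathcal G_k$ be its conditional law given $\ker A=k$. Under $\mathcal G_k$ we have $Ak=0$, and $B=A|_{k^\perp}$ has density proportional to $|\det B|^{2b}$ with respect to the standard Gaussian law [16,1]. The Frobenius norm is independent of the kernel, so $b\|A\|_{\rm Fr}^2$ has the gamma distribution with shape $bN(N+1)$ under each $\mathcal G_k$.

As a tool, we use a slightly perturbed iteration. Let $x_0$ be uniform, let $G_0,G_1,\dots$ be copies of $F$, and let all of these and $F$ be independent. For $0<\sigma<1$, define

$$z_0=x_0,\qquad z_{n+1}=\mathcal N_{\sqrt{1-\sigma^2}F+\sigma G_n}(z_n). \tag{5}$$

**Definition 2.** An *edge* is a pair $e=(x,y)$ of points of $\mathbb P$, and $x$ is its *tail*. Put $k_e=\Lambda_xy/\|\Lambda_xy\|$. Given $F$, let $\psi_e$ be the density of $A_x(\sqrt{1-\sigma^2}F+\sigma G_0)$ with respect to $\mathcal G$, and let $Q_e=\int\psi_e\,d\mathcal G_{k_e}$.

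Given $F$, the sequence (5) is a Markov chain with transition density $p(e)Q_e$.

Consider edges $e_1,\dots,e_L$ with tails $y_1,\dots,y_L$, and the matrices $A_i=A_{y_i}(\sqrt{1-\sigma^2}F+\sigma G_i)$. Their $r$-th rows form a vector $\xi_r\in\mathbb K^{L(N+1)}$. The vectors $\xi_1,\dots,\xi_N$ are independent and Gaussian, with covariance $I+\Delta\succeq\sigma^2I$, where $\Delta$ has zero diagonal blocks. The joint density of the $A_i$ with respect to $\mathcal G^{\otimes L}$ is $\mathbb E\prod_i\psi_{e_i}$. Therefore

$$\mathbb E\prod_{i=1}^LQ_{e_i}=\det(I+\Delta)^{-bN}\int\exp\Big(-b\sum_{r=1}^N\xi_r^*\big[(I+\Delta)^{-1}-I\big]\xi_r\Big)\prod_{i=1}^Ld\mathcal G_{k_{e_i}}. \tag{6}$$

We need two estimates of (6). The first exploits cancellation when the tails are nearly orthogonal. Put $\kappa=1/(4N(N+1))$.

**Lemma 3.** *Suppose that $|\langle y_i,y_j\rangle|\le\rho$ for $i\ne j$, and that $4dL\rho^{d-2}\le\zeta\le\kappa$. Then $\|\Delta\|\le\zeta$ and*

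$$\Big|\mathbb E\prod_{i=1}^L(Q_{e_i}-1)\Big|\le\big(4\sqrt{\zeta/\kappa}\big)^L .$$

**Proof.** Differentiating the covariance $\langle x,y\rangle^d$ shows that each off-diagonal block of $\Delta$ has norm at most $(1+\sqrt d)^2\rho^{d-2}\le4d\rho^{d-2}$. Hence $\|\Delta\|\le\zeta$.

Multiply the blocks $(i,j)$ and $(j,i)$ by a complex parameter $t_{ij}$ with $|t_{ij}|\le\kappa/\zeta$. The resulting matrix has norm at most $\kappa$. For $S\subseteq\{1,\dots,L\}$, let $q_S(t)$ be the right side of (6) for the edges in $S$ and this matrix. It is analytic in $t$, and the gamma distribution gives

$$|q_S(t)|\le\big[(1-\kappa)(1-2\kappa)\big]^{-bN(N+1)|S|}\le3^{|S|}.$$

So $\Psi=\sum_S(-1)^{L-|S|}q_S$ satisfies $|\Psi|\le4^L$. Its value when all $t_{ij}=1$ is the expectation to be estimated.

Fix $i$ and suppose that $t_{ij}=0$ for all $j$. Then $q_{S\cup\{i\}}=q_S$, so $\Psi=0$. Thus every monomial in the Taylor series of $\Psi$ involves every index, and has degree at least $L/2$. The Schwarz lemma, applied on the diagonal $t_{ij}=t$, finishes the proof. ■

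The second estimate holds for all edges. For $e=(x,y)$, define the functional $\varphi_e(g)=J_x(g)y/\|\Lambda_xy\|$ on $\mathcal H$. It has norm one. Let $M^0$ be the Gram matrix of $\varphi_{e_1},\dots,\varphi_{e_L}$, and put $M=\sigma^2I+(1-\sigma^2)M^0$.

**Lemma 4.** *We have $\mathbb E\prod_{i=1}^L(Q_{e_i}+1)\le N^{CL^2}(\det M)^{-bN}$, with an absolute constant $C$.*

**Proof.** The matrix $M$ is the covariance of each row of $(A_1k_{e_1},\dots,A_Lk_{e_L})$. Let $B_i=A_i|_{k_{e_i}^\perp}$, and let $B$ be a standard Gaussian $N\times N$ matrix. By the description of $\mathcal G_k$, formula (6) reads

$$\mathbb E\prod_iQ_{e_i}=(\det M)^{-bN}\,\frac{\mathbb E\big[\prod_i|\det B_i|^{2b}\ \big|\ A_jk_{e_j}=0\text{ for all }j\big]}{(\mathbb E|\det B|^{2b})^L}.$$

Under the conditioning, each $B_i$ has independent centered Gaussian rows with a common covariance at most $I$. By Hölder's inequality, the numerator is at most $\mathbb E|\det B|^{2bL}$.

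Up to a constant factor, $|\det B|^2$ is a product of independent gamma variables with shapes $bj$, $1\le j\le N$. Since $0\le(\log\Gamma)''(u)\le3/u$ for $u\ge\frac12$, the logarithm of the fraction is at most

$$\sum_{j=1}^N\Big(\log\frac{\Gamma(bj+bL)}{\Gamma(bj)}-L\log\frac{\Gamma(bj+b)}{\Gamma(bj)}\Big)\le\sum_{j=1}^N\frac{3L^2}{2j}.$$

Finally, expand $\prod_i(Q_{e_i}+1)$ into $2^L$ terms. Since $M$ is positive definite with unit diagonal, all its principal minors are at least $\det M$. ■

## 3. Main results

By (3), we can choose $\gamma_1$ and $\alpha$ with

$$\gamma<\gamma_1<\frac{d-6}{2d-2},\qquad\frac{4+2\gamma_1}{d-2}<\alpha<1-2\gamma_1 .$$

From now on,

$$m=\lceil N^{\gamma_1}\rceil,\qquad s=N^{-\alpha},\qquad\sigma=\exp(-e^m),$$

$$\zeta=4d(2m+2)(4s)^{(d-2)/2},\qquad\varepsilon=4\sqrt{\zeta/\kappa}.$$

Then $\varepsilon$ is of the order of a negative power of $N$, and

$$m^2\log N=o(Ns),\qquad N(4s)^{d-2}\to0. \tag{7}$$

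Lemma 3 gives the bound $\varepsilon^L$ for any $L\le2m+2$ edges whose tails have pairwise inner products of modulus at most $2\sqrt s$.

### 3.1. Two paths with a common end

**Definition 5.** A path $Y=(y_0,\dots,y_{n+1})$ has edges $(y_i,y_{i+1})$, $0\le i\le n$. It is *regular* if the projection of each $y_i$ onto $\operatorname{span}(y_0,\dots,y_{i-1})$ has squared norm at most $s$.

Let $n\le m$, and let $Y,Y'$ be regular paths with $y_{n+1}=y'_{n+1}$. The two paths may pass very close to each other, and then Lemma 3 does not apply. To measure this, for $0\le i\le n$ put

$$W_i=\operatorname{span}(y_0,\dots,y_{n+1},y'_{i+1},\dots,y'_n),$$

$$u_i=\|P_{W_i}y_i'\|^2,\qquad r_i=\min_{l\le n}\operatorname{dist}(y_i',y_l).$$

**Lemma 6.** *There is a constant $C_0$ such that the matrix $M$ of the $2n+2$ edges of $Y$ and $Y'$ satisfies*

$$(\det M)^{-bN}\le2^{n+1}\prod_{i=0}^nv_i^{-bN},\qquad v_i=\max\big\{1-u_i^{d-2},\ e^{-C_0m}r_i^2,\ \sigma^2\big\}.$$

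**Proof.** List first the edges of $Y$, and then those of $Y'$ in reverse order. By Lemma 3, the block of $M$ belonging to $Y$ is at least $(1-\zeta)I$. This accounts for the factor $2^{n+1}$.

Fix $i$ and write $x=y_i'$, $y=y'_{i+1}$, $e=(x,y)$ and $\chi=\langle y,x\rangle$, so that $|\chi|^2\le s$. Let $v$ be the squared distance from $\varphi_e$ to the span of the functionals listed before it. The corresponding Schur complement of $M$ is at least $\sigma^2+(1-\sigma^2)v\ge\max\{\sigma^2,v\}$. It remains to give two lower bounds for $v$.

*First bound.* The earlier functionals depend only on $g|_{W_i}$. So $1-v$ is at most the squared norm of $g\mapsto\varphi_e(g\circ P_{W_i})$. This functional vanishes if $u_i=0$. Otherwise, write $u=u_i$, $P_{W_i}x=\sqrt u\,w$ and $\chi'=\langle y,w\rangle$. As $y\in W_i$, we have $\chi=\sqrt u\,\chi'$ and

$$J_x(g\circ P_{W_i})y=u^{(d-1)/2}\big[(\omega u+d(1-u))\chi'g(w)+Dg(w)P_{w^\perp}y\big].$$

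By convexity of the square, the functional in brackets has squared norm at most

$$(\omega^2u+d^2(1-u))|\chi'|^2+d(1-|\chi'|^2)\le\|\Lambda_xy\|^2+d^2|\chi|^2\frac{1-u}u .$$

Since $d^2|\chi|^2\le1\le\|\Lambda_xy\|^2$, we obtain $1-v\le u^{d-2}$.

*Second bound.* We construct a form $g$ that vanishes, together with its gradient, at the tails of all earlier edges. The earlier functionals then annihilate $g$, so $v\ge|\varphi_e(g)|^2/\|g\|^2$. We may assume $r_i>0$.

The Gram determinant of a regular path is at least $(1-s)^{n+1}$. Hence each of its points is at distance at least $2^{-m}$ from the span of the others.

Write $x$ as a combination of $y_0,\dots,y_n$ plus a vector orthogonal to them. One of these $n+2$ terms has norm at least $1/(n+2)$. So there are an index $l\le n$ and a unit linear form $\lambda_1$ such that

$$\lambda_1(y_j)=0\quad(j\le n,\ j\ne l),\qquad|\lambda_1(x)|\ge e^{-Cm}.$$

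There is also a unit linear form $\lambda_2$ that vanishes at $y'_{i+1},\dots,y'_n$ and has $|\lambda_2(x)|\ge2^{-m}$.

For $\vartheta\in\{0,1\}$, let $R=\lambda_1^2\lambda_2^2\lambda_3\langle\cdot,x\rangle^{d-7}$. Here $\lambda_3$ is a linear form with $\lambda_3(x)=1$, and $\lambda_3(y)$ is chosen so that

$$DR(x)y-(d-\omega)\chi R(x)=\vartheta R(x).$$

Logarithmic differentiation gives $|\lambda_3(y)|\le e^{Cm}$. Since $x$ and $y$ are nearly orthogonal, we can take $\|\lambda_3\|\le e^{Cm}$. Also $|R(x)|\ge e^{-Cm}$.

Let $\bar x,\bar y$ be the projections of $x,y$ onto $y_l^\perp$, and now let $w=\bar x/\|\bar x\|$. For a unit linear form $\lambda_4$ vanishing at $y_l$, put $g=R\,\langle\cdot,w\rangle\lambda_4$. This form has degree $d$, has all the required double zeros, and satisfies $\|g\|\le e^{Cm}$. Moreover,

$$J_x(g)y=R(x)\,\|\bar x\|\,\lambda_4\big(\bar y+\langle\bar y,w\rangle w+\vartheta\bar x\big).$$

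For one of the two values of $\vartheta$, the last vector has norm at least $\max\{\|\bar y\|,\|\bar x\|/2\}$. This is at least $\frac14$, because $\|\bar x\|^2+\|\bar y\|^2\ge1-|\chi|\ge\frac12$. Choose $\lambda_4$ to attain that norm. As $\|\bar x\|\ge r_i$, we get $v\ge e^{-C_0m}r_i^2$. ■

The next lemma shows that close encounters contribute very little. Its proof loses only a factor of order $\log(1/\sigma)$, which is what permits our choice of $\sigma$.

**Lemma 7.** *Fix a regular path $Y$ and points $y'_{i+1},\dots,y'_{n+1}=y_{n+1}$. Regard $u_i$ and $v_i$ as functions of $x=y_i'$, restricted to $|\langle x,y'_{i+1}\rangle|^2\le s$. Then*

$$\int_{u_i>4s}p(x,y'_{i+1})\,v_i^{-bN}dx\le e^{-Ns},\qquad\int p(x,y'_{i+1})\,v_i^{-bN}dx\le3 .$$

**Proof.** Let $j=\dim W_i$, so that $2\le j\le2m+2$. If $u_i>4s$ and $v_i\le t\le1$, then

$$1-u_i\le\frac{1-u_i^{d-2}}{1+u_i}\le\frac t{1+4s},\qquad r_i^2\le e^{C_0m}t .$$

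The direction of $P_{W_i}x$ is at least as close to each $y_l$ as $x$ is. Apply Lemma 1 to $W_i\subset\mathbb K^{N+1}$, and then to each line $\mathbb Ky_l\subset W_i$. By the independence stated there, the set $\{u_i>4s,\ v_i\le t\}$ has measure at most

$$4(N+1)^j\Big(\frac t{1+4s}\Big)^{b(N+1-j)}\cdot4j(n+1)\big(e^{C_0m}t\big)^{b(j-1)}\le Kt^{bN},$$

where $K=e^{Cm^2}(1+4s)^{-b(N+1-j)}$. Since $\sigma^2\le v_i\le1$, integration over the levels of $v_i$ gives

$$\int_{u_i>4s}v_i^{-bN}dx\le K\big(1+bN\log\sigma^{-2}\big)=K(1+2bNe^m).$$

By (4), $p\le(1-s)^{-b(N+1)}$ on the domain considered. By (7), the first integral in the statement is therefore at most $\exp(-(3b+o(1))Ns)\le e^{-Ns}$.

If $u_i\le4s$, then $v_i^{-bN}\le2$, again by (7). This gives the second inequality. ■

### 3.2. An almost invariant density

Let $\rho_n$ be the conditional density of $z_n$ given $F$, so that $\rho_0=1$.

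**Theorem 8.** *For every $n\ge0$, we can write $\rho_n=1+\rho_n'+\rho_n''$ with*

$$\big(\mathbb E\|\rho_n'\|_2^2\big)^{1/2}\le C\varepsilon,\qquad\mathbb E\|\rho_n''\|_1\le n\,e^{-am/2}.$$

**Proof.** Put $\nu_n=\rho_{n+1}-\rho_n$. The transition operator maps $\nu_n$ to $\nu_{n+1}$, so

$$\|\nu_{n+1}\|_1\le\|\nu_n\|_1\qquad\text{for every }F\text{ and }n. \tag{8}$$

Since $\int\nu_n=0$, we may subtract the constant $a$ from the transition density when applying it to $\nu_n$. Also $\int p(x,y)\,dx=1$. Hence

$$\nu_n(y_{n+1})=\int\prod_{e\in Y}\big[p(e)(Q_e-1)+w(e)\big]\,dy_0\cdots dy_n, \tag{9}$$

where $w(e)=0$ on the first edge of $Y$, and $w(e)=p(e)-a\ge0$ on the others. Each factor has modulus at most $p(e)(Q_e+1)$.

For $n\le m$, split $\nu_n=\nu_n'+\nu_n''$, where $\nu_n'$ is the contribution of the regular paths.

*Paths that are not regular.* Let $i$ be the first index at which regularity fails. For fixed $F$, integrating out each point after $y_i$ costs a factor $2$. The tails $y_0,\dots,y_{i-1}$ of the remaining edges satisfy Lemma 3. So, for these edges, $\mathbb E\prod(Q_e+1)\le(2+\varepsilon)^i\le3^i$.

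Under $p(y_{i-1},\cdot)$, the point $y_i$ is $\Lambda_{y_{i-1}}^{-1}k$ with $k$ uniform. The operator $\Lambda_{y_{i-1}}$ preserves $V=\operatorname{span}(y_0,\dots,y_{i-1})$. Therefore $\|P_Vy_i\|^2>s$ implies

$$1-\|P_Vk\|^2\le(1+\omega^2s/d)^{-1}.$$

By Lemma 1 and (7), summing over $i$ gives

$$\mathbb E\|\nu_n''\|_1\le e^{-cNs}. \tag{10}$$

*Regular paths.* By (9), $\mathbb E\|\nu_n'\|_2^2$ is an integral over pairs of regular paths $Y,Y'$ with a common end. The integrand is the expectation of the product of their $2n+2$ factors. Lemma 4 and $M\succeq\sigma^2I$ justify Fubini's theorem.

Suppose first that $u_i\le4s$ for all $i$. Then Lemma 3 applies to every subset of the edges. Expanding the product, we bound the integrand in modulus by $\prod_e[\varepsilon p(e)+w(e)]$. Integrate this over all pairs, starting from the two initial points. The result is

$$\varepsilon^2(1-a+\varepsilon)^{2n}.$$

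Suppose next that $u_i>4s$ for some $i$. By Lemmas 4 and 6, the integrand has modulus at most

$$N^{Cm^2}\prod_{e\in Y}p(e)\prod_{i=0}^np(y_i',y'_{i+1})\,v_i^{-bN}.$$

Of the regularity of $Y'$, retain only $|\langle y_i',y'_{i+1}\rangle|^2\le s$. The quantities $u_i,v_i$ do not depend on $y'_0,\dots,y'_{i-1}$. So we can apply Lemma 7 successively to $y_0',\dots,y_n'$, and then integrate over $Y$. By (7), the total is at most

$$N^{Cm^2}(n+1)3^ne^{-Ns}\le e^{-Ns/2}.$$

Since $\varepsilon\le a/2$, we have proved

$$\big(\mathbb E\|\nu_n'\|_2^2\big)^{1/2}\le\varepsilon e^{-an/2}+e^{-Ns/4},\qquad n\le m. \tag{11}$$

*Later times.* Estimates (10) and (11) give $\mathbb E\|\nu_m\|_1\le e^{-am/2}$. By (8), the same bound holds for every $\nu_n$ with $n\ge m$. It now suffices to take

$$\rho_n'=\sum_{i<\min(n,m)}\nu_i',\qquad\rho_n''=\sum_{i<\min(n,m)}\nu_i''+\sum_{m\le i<n}\nu_i .\qquad■$$

### 3.3. Equidistribution of Newton's sequence

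We now remove the perturbation. Let $\varsigma(F,z)$ be the least singular value of $DF(z)|_{z^\perp}$. For fixed $z$, this matrix is $\sqrt d$ times a standard Gaussian matrix. Its least singular value is at least $N^{-1/2}$ times the least distance from a row to the span of the others. Hence

$$\Pr\big(\varsigma(F,z)<e^{-N}\big)\le N^{3/2}e^{-N},\qquad\Pr\big(\|F\|>e^N\big)\le e^{-N}, \tag{12}$$

where the second bound follows from Markov's inequality.

If $\operatorname{dist}(x,z)=\delta$, there is an isometry $U$ such that, for suitable representatives,

$$Uz=x,\qquad\|U-I\|\le2\delta,\qquad\|F\circ U-F\|\le2d\delta\|F\|. \tag{13}$$

This lets us compare the derivatives of $F$ at $x$ and at $z$.

**Theorem 9.** *Assume (3), fix $\omega\in(0,1]$, and let $x_0$ be uniform and independent of the Kostlan system $F$. There is $\theta>0$ such that, for all large $N$, Newton's sequence (2) and the sequence (5) satisfy the following.*

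*(a) With probability at least $1-T^{-3}$, the iterates $x_n$ are defined and $\operatorname{dist}(x_n,z_n)\le e^{-T}$ for all $n\le T$.*

*(b) If $\mathcal B\subseteq\mathcal H^N\times\mathbb P$ is a Borel set and $q=\Pr((F,x_0)\in\mathcal B)$, then*

$$\big|\Pr\big((F,z_n)\in\mathcal B\big)-q\big|\le N^{-\theta}\sqrt q+T^{-5},\qquad n\le T .$$

**Proof.** Part (b) follows from Theorem 8 and the Cauchy–Schwarz inequality, because $Te^{-am/2}\le T^{-5}$.

By (b) and (12), with probability at least $1-T^{-3}$,

$$\|F\|\le e^N,\qquad\|G_n\|\le e^N,\qquad\varsigma(F,z_n)\ge e^{-N}\qquad\text{for all }n\le T.$$

We work on this event. Put $\delta_n=\operatorname{dist}(x_n,z_n)$, and suppose inductively that $\delta_n\le e^{-T}$. By (13), $\varsigma(F,x_n)>0$, so $x_{n+1}$ is defined.

The least nonzero singular value of $J=J_{z_n}(F)$ is at least $e^{-N}$. Thus a unit vector in the kernel of any matrix $J'$ lies within $e^N\|J'-J\|$ of $\ker J$. The points $x_{n+1}$ and $z_{n+1}$ are the kernels of matrices within $Ce^N\delta_n$ and $Ce^N\sigma$ of $J$, respectively. Consequently,

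$$\delta_{n+1}\le e^{3N}(\delta_n+\sigma).$$

Since $\delta_0=0$ and $e^m\ge5NT$, we get $\delta_n\le\sigma ne^{3Nn}\le e^{-T}$ for all $n\le T$. This closes the induction. ■

## 4. A particular result: the domain of starting points

Let $Z(F)\subset\mathbb P$ be the set of zeros of $F$. Note that $\mathbb E\|F(x)\|^2=N$ at every fixed unit vector $x$.

**Theorem 10.** *Assume (3), and fix $\omega\in(0,1]$ and $\tau\in(0,1)$. For all large $N$ and every starting point independent of the Kostlan system $F$, with probability at least $1-T^{-2}$, the iterates (2) are defined and satisfy*

$$\|F(x_n)\|^2\ge\tau N,\qquad\operatorname{dist}(x_n,Z(F))\ge\frac\tau{\sqrt d},\qquad\text{for all }n\le T .$$

**Proof.** By invariance, the probability does not depend on the starting point, so we take it uniform. Fix $\tau<\tau_1<1$. Let $\mathcal B$ consist of the pairs $(F,z)$ for which

$$\|F\|>e^N,\quad\text{or}\quad\|F(z)\|^2<\tau_1N,\quad\text{or}\quad\operatorname{dist}(z,Z(F))<\tau_1/\sqrt d .$$

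For $z=x_0$, the first two events have probability at most $e^{-cN}$, by (12) and Gaussian concentration. The expected number of zeros is $d^{bN}$, by Bézout's theorem over $\mathbb C$ and by [16] over $\mathbb R$. So, by Lemma 1, the third event has probability at most $4(N+1)\tau_1^{2bN}$.

By Theorem 9(b), the probability that $(F,z_n)\in\mathcal B$ for some $n\le T$ is at most $T^{-3}$. Theorem 9(a) and (13) transfer the inequalities from $z_n$ to $x_n$, with $\tau$ in place of $\tau_1$. ■

**Remark 11.** By Markov's inequality, for all systems outside a set of probability $T^{-1}$, the starting points that violate the conclusion of Theorem 10 have measure at most $T^{-1}$. Restarting does not help either. For any family of at most $T$ starting points chosen independently of $F$, the conclusion holds for all of them with probability at least $1-T^{-1}$.

For $\omega=1$, an approximate zero in the sense of Smale comes within $\tau/\sqrt d$ of a zero after a number of steps bounded independently of $N$. So, on the event of Theorem 10, no $x_n$ with $n\le T/2$ is an approximate zero.

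## 5. Application: the conditions of Kantorovich

We return to the procedure used in [6]: iterate until a semilocal test succeeds. At a point $x$, the test is applied to $\Phi_x(v)=F(x+v)$, $v\in x^\perp$, with starting point $v=0$ and Euclidean norms. Put

$$h(F,x)=\|\Phi_x''(0)\|\ \big\|[\Phi_x'(0)]^{-1}\big\|\ \big\|[\Phi_x'(0)]^{-1}\Phi_x(0)\big\| .$$

Conditions (C₁)–(C₃) imply $h(F,x)\le\frac12$. So do the hypotheses of [6, Theorem 9], for every order $k$. Indeed, they provide a scalar majorant $f$ such that the three factors of $h$ are at most

$$f''(t_0),\qquad-\frac1{f'(t_0)},\qquad-\frac{f(t_0)}{f'(t_0)}.$$

The function $f''$ is non-decreasing, and $f$ takes a non-positive value to the right of $t_0$. Its quadratic Taylor polynomial at $t_0$ must then do the same. This gives $2f(t_0)f''(t_0)\le f'(t_0)^2$, and hence $h\le\frac12$.

**Theorem 12.** *Assume (3), and fix $\omega\in(0,1]$ and $R>0$. For all large $N$ and every starting point independent of the Kostlan system $F$, with probability at least $1-T^{-2}$, the iterates (2) are defined and*

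$$h(F,x_n)>R\qquad\text{for all }n\le T .$$

*In particular, with this probability, none of these iterates satisfies the classic or the generalized conditions of Kantorovich in the Euclidean norms.*

**Proof.** Fix $z$ and a unit vector $v\perp z$. The Gaussian vectors $\Phi_z''(0)(v,v)$ and $\Phi_z'(0)v$ have independent entries of variances $2d(d-1)$ and $d$, respectively. So, except with probability $e^{-cN}$,

$$\|\Phi_z''(0)\|\,\big\|[\Phi_z'(0)]^{-1}\big\|\ge\frac{\|\Phi_z''(0)(v,v)\|}{\|\Phi_z'(0)v\|}\ge1 .$$

Let $\eta=\|[\Phi_z'(0)]^{-1}\Phi_z(0)\|$. The uniform point $k=\ker A_z(F)$ satisfies

$$\operatorname{dist}(k,z)^2=\frac{d\eta^2}{1+d\eta^2}.$$

By Lemma 1, $\Pr(\eta\le R+1)\le e^{-cN}$. Together with (12), this shows that the set

$$\mathcal B=\big\{(F,z):\ h(F,z)\le R+1,\ \text{ or }\ \varsigma(F,z)<e^{-N},\ \text{ or }\ \|F\|>e^N\big\}$$

has exponentially small probability under the law of $(F,x_0)$.

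As before, we may take $x_0$ uniform. By Theorem 9, with probability at least $1-T^{-2}$, we have $(F,z_n)\notin\mathcal B$ and $\operatorname{dist}(x_n,z_n)\le e^{-T}$ for all $n\le T$. On this event, (13) and the Banach lemma give

$$|h(F,x_n)-h(F,z_n)|\le e^{CN}e^{-T}\le1 .\qquad■$$

**Remark 13.** The results are asymptotic in $N$ and concern iteration (2). We have not treated degrees $d\le6$, Newton's method in one fixed affine chart, or damping that depends on $N$ or on the iterate. We also leave open whether the sequence eventually converges, and whether $\exp(N^\gamma)$ can be replaced by $e^{cN}$.
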